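# Lévy priors for the 3 dimensional free space wave equation: exact reconstruction from four sensors and sharp rates under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $w$ solve the homogeneous wave equation in $\mathbb R^3$ with zero initial position and random initial speed $V=g*\Lambda$. Here $\Lambda$ is a symmetric Lévy white noise of finite variance, and $g$ is a known radial kernel of Matérn type and even order $s\ge4$. The wave is recorded by $q$ point sensors. For every $q$, Kriging leaves a positive error away from the sensors. We first prove that the complete noiseless traces at four non coplanar sensors determine $V$ almost surely if and only if $\Lambda$ has no Gaussian part. We then add white noise of level $\varepsilon$ and record during a finite, sufficiently long time. We suppose that $g$ has compact support, that the $q\ge4$ sensors are in general position, and that $\Lambda$ is an exponentially tempered pure jump noise of index $\alpha\in[1,2)$. The Bayes mean square error away from the sensors is then of exact order $\varepsilon^\beta$, where
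$$\beta=\frac{2-\alpha}{1+\alpha(s-\frac12)}\left(1-\frac{2\alpha}{(\alpha+2)(q-1)-2}\right).$$
An explicit multilateration estimator attains this rate. The trajectories of $V$ are not assumed to have any symmetry, and their law has full support in $L^2$ of every bounded domain.

## 1. Introduction

A point sensor records a function of one variable, whereas the initial condition of a wave in $\mathbb R^3$ is a function of three. With finitely many sensors, the observation map has an infinite dimensional null space, and any reconstruction must rely on prior knowledge. One may assume a symmetry that makes the unknown one dimensional. We ask instead whether a prior distribution can suffice without excluding any shape. If it can, how accurate is the reconstruction, and what does each additional sensor bring?

### 1.1. State of the art

Henderson, Noble and Roustant [1, 2] propagate Gaussian priors through the wave equation and apply Kriging to a few sensor traces. Their numerical reconstructions concern radial initial conditions, and they leave the case without symmetry for later study. They also observe that their likelihood reproduces GPS multilateration in the limit of a single point source. In [2, Remark 3.1], they note that their covariance formulas remain true for non Gaussian priors.

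Classical uniqueness results in photoacoustic tomography use data on a surface [3]. Bayesian guarantees for tomography such as [4] likewise rest on an injective forward map. Matérn fields driven by non Gaussian Lévy noise are established models in spatial statistics [5, 6], and Cauchy and stable priors have been used numerically in inverse problems, including tomography [7, 8]. We know of no consistency theorem or rate for such priors with a fixed number of sensors.

The closest uniqueness result is due to Jin and Zhou [9, Theorem 2.5]. They show that $d+1$ affinely independent sensors identify almost every finite configuration of positive radial heat sources from exact data. Almost sure recovery from underdetermined linear measurements is also familiar in information theory [10]. With noise, the false targets created by unlabeled measurements are a classical difficulty [11], and thresholds are known for related matching problems [12, 13]. In those problems, the data are finite lists of points and one recovers their labels. Here infinitely many signals overlap in every time interval, and we estimate the values of a continuous field.

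### 1.2. Contribution

Theorem 1 describes the posterior given complete noiseless traces at non coplanar sensors. The jump part of the prior is recovered exactly, and the Gaussian part is estimated by Kriging. Two priors with the same Matérn $5/2$ covariance can therefore behave in opposite ways: four sensors determine one, while no finite number of sensors determines the other.

Theorem 2 is the main result. For compactly supported kernels, sensors in general position and tempered pure jump noises of index $\alpha\in[1,2)$, it gives the Bayes risk under measurement noise up to constant factors. The normal inverse Gaussian noise is included. Both theorems concern initial conditions drawn from the prior. The null space rules out a guarantee for every initial condition.

For the upper bound, we read local amplitudes and ranges from two moments, as in Prony type methods [14], and associate them across sensors by multilateration. Some associations are necessarily wrong. We make the rule Lipschitz and use a Poincaré inequality to show that these errors cancel as independent errors would.

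For the lower bound, it is not enough to show that individual sources cannot be located, since a smooth average of them might still be known. We construct two random finite configurations with nearly equal traces, in the spirit of the switching components of tomography [15]. Their discrepancy is pushed outwards along a tree until finite speed of propagation hides it. An inequality of Chapman–Robbins type [16] then gives the bound.

#### 1.2.1. Organization of the paper

Section 2 presents the priors and the tools. Section 3 treats noiseless traces, and Section 4 noisy traces. Section 5 states the limits of the results and some open questions.

## 2. Notations and background

### 2.1. Notations

**N.1** The sensors $x_1,\dots,x_q\in\mathbb R^3$ are distinct, and $d_i(y)=|y-x_i|$. They are in *general position* if $q\ge4$ and no four are coplanar.

**N.2** The wave speed is known and normalized to $1$. For $t\ge0$, $(F_t*f)(x)$ is $t$ times the mean of $f$ on the sphere of center $x$ and radius $t$. Thus $w(\cdot,t)=F_t*V$ solves $\Box w=0$, $w(\cdot,0)=0$, $\partial_tw(\cdot,0)=V$.

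**N.3** Positive constants $c,C$ may change from line to line. They do not depend on the noise level $\varepsilon$, which is always assumed small enough, nor on the dyadic level $j$ of Section 4.2.

### 2.2. Lévy priors

Let $\nu$ be a symmetric measure on $\mathbb R\setminus\{0\}$ with $\sigma_J^2:=\int a^2\nu(da)<\infty$. Let $\eta$ be a Poisson process on $\mathbb R^3\times\mathbb R$ with intensity $\lambda=dy\otimes\nu$. We call its points $p=(y,a)$ *atoms*, with position $y$ and amplitude $a$. Let $W$ be an independent Gaussian white noise and let $\sigma_G\ge0$, with $\sigma_G^2+\sigma_J^2>0$. For $f\in L^2(\mathbb R^3)$, set
$$\Lambda(f)=\sigma_GW(f)+\int af(y)\,(\eta-\lambda)(dy,da).$$
Then $\mathbb E\Lambda(f)^2=(\sigma_G^2+\sigma_J^2)\|f\|_2^2$. The prior is $V(x)=\Lambda(g(x-\cdot))$, where $g(y)=g(|y|)$ satisfies the following assumption.

**(A1)** The profile $g$ is smooth on $[0,\infty)$ and decays exponentially with all its derivatives. Some derivative of odd order is nonzero at $0$. We write $s-3$ for the lowest such order, so that $s\ge4$ is even.

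For example, $g(r)=e^{-r}$ has $s=4$ and gives the Matérn $5/2$ covariance. Multiplying it by a smooth cutoff equal to $1$ near $0$ gives a compactly supported kernel with $s=4$. Since $g\in H^2(\mathbb R^3)$, the field $V$ has a version in $H^2_{loc}$, which is continuous.

**Remark 2.1.** If $\nu$ is infinite, the law of $V$ has full support in $L^2(\mathcal D)$ for every bounded open set $\mathcal D$. It suffices to treat $\sigma_G=0$. The Fourier transform $\hat g$ is analytic and not identically zero, so the translates of $g$ span a dense subspace. The support of $\nu$ is symmetric and accumulates at $0$, so finite sums $\sum a_lg(\cdot-y_l)$ with $a_l\in\operatorname{supp}\nu\setminus\{0\}$ are dense. Take a large ball and a small amplitude cutoff. With positive probability, the atoms in this ball and above this cutoff approximate a prescribed sum. The remaining atoms contribute an independent term of arbitrarily small variance.

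### 2.3. Two tools on Poisson space

The Mecke formula [17, Theorem 4.4] states that for $\Theta\ge0$,
$$\mathbb E\sum_{p_1,\dots,p_m\in\eta\text{ distinct}}\Theta(p_1,\dots,p_m,\eta)=\int\mathbb E\,\Theta\Big(p_1,\dots,p_m,\eta+\sum_l\delta_{p_l}\Big)\,d\lambda^{\otimes m}.$$

Let $\mathsf n$ be a Gaussian vector with covariance $\Sigma$, independent of $\eta$. Let $F(\eta,\mathsf n)$ be square integrable and Lipschitz in $\mathsf n$, with local Lipschitz constant $|\nabla_{\mathsf n}F|$. Write $\nabla_pF$ for the change in $F$ when the atom $p$ is added. The Poisson Poincaré inequality [17, Theorem 18.7] and its Gaussian counterpart give
$$\operatorname{Var}F\le\int\mathbb E(\nabla_pF)^2\,\lambda(dp)+\|\Sigma\|\,\mathbb E|\nabla_{\mathsf n}F|^2.\tag{2.1}$$

### 2.4. The trace at a sensor

Set $G(u)=\frac12\int_{|u|}^\infty rg(r)\,dr$. Integration in spherical coordinates gives
$$w(x_i,t)=\Lambda\left(\frac{G(t-d_i)-G(t+d_i)}{d_i}\right).\tag{2.2}$$
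By (A1), $G\in C^{s-2}(\mathbb R)$, and $G^{(s-1)}$ jumps at $0$ by $-(s-2)g^{(s-3)}(0)$. We multiply $g$ by a constant so that this jump is $1$. Then
$$G^{(s)}=\delta_0+H,\tag{2.3}$$
where $H$ is even, Lipschitz, smooth on $[0,\infty)$ and exponentially decaying. The function $\Gamma(t,r)=(H(t-r)-H(t+r))/r$ is bounded. For every $\phi\in C_c^\infty(0,\infty)$,
$$\int\phi^{(s)}(t)\,w(x_i,t)\,dt=\Lambda\left(\frac{\phi(d_i)}{d_i}+\int\phi(t)\Gamma(t,d_i)\,dt\right).\tag{2.4}$$

### 2.5. Intersections of spherical shells

**Proposition 1.** *Suppose that the sensors are in general position, and fix a ball $\mathcal B$. For a nonempty set $I$ of sensors, real numbers $r_i$ and $0<u\le1$, let*
$$Z=\{y\in\mathcal B:\ |d_i(y)-r_i|\le u\text{ for all }i\in I\}.$$

*(i) The volume of $Z$ is at most $Cu$, $Cu^2$, $Cu^{5/2}$, $Cu^3$ when $|I|=1$, $2$, $3$, $\ge4$ respectively.*

*(ii) If $|I|=1$, the part of $Z$ within distance $z$ of any plane has volume at most $Cuz$.*

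*(iii) If $|I|=3$, then $Z$ lies within distance $Cu$ of a line. If $Z$ contains a point at distance $z$ from the plane of the three sensors, its volume is at most $Cu^3/\max(z,\sqrt u)$.*

*Proof.* On $Z$, each $d_i^2$ is confined to an interval of length $Cu$. Every plane section of a single shell therefore has area at most $Cu$. This proves (ii) and the first case of (i).

The function $d_i^2-d_k^2$ is affine, with gradient $2(x_k-x_i)$. Hence $Z$ lies in a slab of width $Cu$ if $|I|=2$, and in a ball of radius $Cu$ if $|I|\ge4$. If $|I|=3$, the projection of $Z$ on the plane of the sensors lies in a disc of radius $Cu$. The squared height above that plane then lies in $[z^2-Cu,z^2+Cu]$. This gives (iii) and the remaining case of (i). ∎

## 3. Reconstruction from noiseless traces

Let $\mathcal G$ be the completed $\sigma$-algebra generated by $w(x_i,t)$ for $i\le q$ and $t\ge0$. Let $\mathcal M\subset L^2(\mathbb R^3)$ be the closed span of the functions $(F_t*g)(x_i-\cdot)$, and set
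$$\mathfrak e(x)=\operatorname{dist}\big(g(x-\cdot),\mathcal M\big)^2.$$
Kriging is the best linear prediction of $V(x)$ from the traces. Its mean square error is $(\sigma_G^2+\sigma_J^2)\,\mathfrak e(x)$.

**Theorem 1** (Only the Gaussian part remains uncertain). *Assume (A1).*

*(i) For every finite set of sensors, $\mathfrak e(x)>0$ whenever $x$ is not a sensor.*

*(ii) If the sensors are not coplanar, then $\mathcal G$ is generated by $\eta$ and the variables $\sigma_GW(f)$, $f\in\mathcal M$. Consequently,*
$$\mathbb E\big(V(x)-\mathbb E[V(x)\mid\mathcal G]\big)^2=\sigma_G^2\,\mathfrak e(x).$$
*In particular, the traces determine $V$ almost surely if and only if $\sigma_G=0$.*

*(iii) If the sensors lie in a plane, the mean square error is positive at every point outside that plane. Three sensors are thus never enough.*

*Proof.* (i) On the frequency sphere of radius $\omega$, the Fourier transform of $(F_t*g)(x_i-\cdot)$ is a multiple of the plane wave $\gamma\mapsto e^{-\mathrm i\omega\gamma\cdot x_i}$, $|\gamma|=1$. Put $x_0=x$. For the normalized surface measure, the Gram matrix of these $q+1$ plane waves has entries $\sin(\omega|x_i-x_k|)/(\omega|x_i-x_k|)$. It is at least half the identity for $\omega\ge\omega_0$. By Plancherel's theorem,
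$$\mathfrak e(x)\ge\frac1{4\pi^2}\int_{\omega_0}^\infty\hat g(\omega)^2\omega^2\,d\omega,$$
which is positive because $\hat g$ is analytic and not identically zero.

(ii) *Each sensor gives a list of ranges and amplitudes.* The process $L_i(t)=\Lambda(\mathbf 1_{d_i\le t}/d_i)$ has independent increments and variance proportional to $t$. The ranges $d_i(y)$ of the atoms are almost surely positive and distinct. By the Lévy–Itô decomposition [18, Chapter 4], the jumps of the right continuous version of $L_i$ are exactly $a/d_i(y)$ at times $d_i(y)$, for $(y,a)\in\eta$.

Apply (2.4) to a countable dense family of test functions. Almost surely,
$$\partial_t^sw(x_i,\cdot)=L_i'+\Lambda(\Gamma(\cdot,d_i))$$
in the sense of distributions on $(0,\infty)$. The last process has locally bounded variance, hence locally integrable paths. So $\partial_t^{s-1}w(x_i,\cdot)$ differs from $L_i$ by a continuous function. Its jumps determine the set $\{(d_i(y),a):(y,a)\in\eta\}$.

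*The lists can be associated.* This step parallels the argument for finite configurations in [9]. Suppose that $x_1,\dots,x_4$ are not coplanar. Call four atoms with positions $y_1,\dots,y_4$ *consistent* if some point $y$ satisfies $d_i(y)=d_i(y_i)$ for $i\le4$. We claim that, almost surely, consistent atoms are all the same atom. By the Mecke formula, it suffices to check that each other pattern of repetitions imposes a Lebesgue null condition on the positions. Up to relabeling, there are two cases.

- The fourth atom occurs only once. Given the others, $y$ has at most two possible values. Then $y_4$ must lie on one of two spheres.
- We have $y_1=y_2$ and $y_3=y_4$. Given $y_1$, the point $y$ lies on a circle. Then $(d_3,d_4)(y_3)$ lies in a Lipschitz image of that circle, which is null in $\mathbb R^2$. Its preimage is null, since $(d_3,d_4)$ is a submersion outside a line.

Four ranges determine at most one point. The consistent quadruples therefore list exactly the atoms, and $\eta$ is $\mathcal G$-measurable. Subtracting its contribution from the traces leaves variables that generate $\sigma_GW(f)$, $f\in\mathcal M$. The error formula follows from the independence of $W$ and $\eta$ and Gaussian conditioning.

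(iii) Let $x'$ be the mirror image of $x$ in the plane. Reflection preserves the law of $V$ and leaves the traces unchanged. Thus $V(x)$ and $V(x')$ have the same conditional expectation and the same mean square error. This error is at least $\frac14\mathbb E(V(x)-V(x'))^2>0$. ∎

## 4. Reconstruction from noisy traces

### 4.1. Setting and main result

We now observe
$$dY_i(t)=w(x_i,t)\,dt+\varepsilon\,dB_i(t),\qquad 0\le t\le T,\quad 1\le i\le q,$$
where $T<\infty$ and the $B_i$ are independent Brownian motions, independent of $\Lambda$. We add two assumptions.

**(A2)** We have $\sigma_G=0$, and $\nu$ has a density. For some $\alpha\in(0,2)$, it satisfies $\nu(a)\le C|a|^{-1-\alpha}e^{-c|a|}$ for all $a\neq0$, and $\nu(a)\ge c|a|^{-1-\alpha}$ for $0<|a|\le1$.

**(A3)** The sensors are in general position, and $g$ has compact support. We write $R$ for the largest point of the support of its profile.

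The Bayes risk, or expected posterior variance, is $\mathcal R_\varepsilon(x)=\mathbb E(V(x)-\mathbb E[V(x)\mid Y])^2$. Set
$$Q=(\alpha+2)(q-1)-2,\qquad\beta=\frac{2-\alpha}{1+\alpha(s-\frac12)}\Big(1-\frac{2\alpha}Q\Big).$$

**Theorem 2** (Sharp rate with $q$ sensors). *Assume (A1)–(A3) with $1\le\alpha<2$. If $x$ is not a sensor and $T>R+\max_id_i(x)$, then for all small $\varepsilon$,*
$$c\,\varepsilon^\beta\le\mathcal R_\varepsilon(x)\le C\,\varepsilon^\beta.$$
*The same bounds hold for $\int_{\mathcal D}\mathcal R_\varepsilon(x)\,dx$ if $\mathcal D$ is a nonempty bounded open set and $T>R+\max_i\sup_{\mathcal D}d_i$.*

The theorem follows from Propositions 3 and 5 below. By contrast, the error of Kriging is at least $\sigma_J^2\mathfrak e(x)>0$ for all $\varepsilon$ and $T$.

**Remark 4.1.** The symmetric normal inverse Gaussian noise satisfies (A2) with $\alpha=1$. With a kernel of order $s=4$, we get $\beta=\frac29\cdot\frac{3q-7}{3q-5}$.

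#### 4.1.1. Scales

Define $h$ and $b$ by
$$b=h^{1/\alpha},\qquad\varepsilon=b\,h^{s-1/2}.$$
To an amplitude $A$ and a tolerance $\tau$ we attach the quantities
$$N=A^{-\alpha},\qquad\theta=Nh,\qquad\delta=\tau h,\qquad\rho=\theta\tau^2.\tag{4.1}$$
The critical values are $\tau_0=h^{2/Q}$ and $A_0=b/\tau_0$. For these values, direct substitution gives
$$\theta=h^{2\alpha/Q},\qquad\rho^{q-1}=\delta^2,\qquad NA^2=\varepsilon^\beta.\tag{4.2}$$
Since $Q>4$, we also have $\tau_0\ge\sqrt h$.

The following interpretation is not used in the proofs. A shell of thickness $h$ contains about one atom of size $b$, whose signal at scale $h$ is comparable to the noise. An atom of size $A$ is then measured with relative precision $\tau=b/A$, and its range with precision $\delta$. A sensor shows an unrelated atom at a prescribed range and amplitude with probability about $\rho$. A sphere contains $\delta^{-2}$ candidate positions, so each atom takes part in about $\delta^{-2}\rho^{q-1}$ false associations. This number equals $1$ at $A_0$, and the atoms smaller than $A_0$ contribute a variance of order $A_0^{2-\alpha}$.

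### 4.2. The upper bound

In this subsection $1\le\alpha<2$. Fix a compact set $E$ with $\max_i\max_Ed_i<T$, and a $1$-Lipschitz function $\varphi$ supported in $E$. We estimate $\Lambda(\varphi)$. Only the atoms in a fixed ball $\mathcal B$ containing all the balls $B(x_i,T+R)$ play a role. Put $\ell=\log^2(1/h)$.

#### 4.2.1. Local statistics

A *window* is a pair $v=(i,k)$, where $i$ is a sensor and $k\ge3$ is an integer with $(k+2)h<T$. Its center is $t_v=kh$ and its shell is $S_v=\{|d_i-t_v|\le2h\}$. Each point lies in at most $5q$ shells.

Choose $\psi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, with $\int\psi(u)u^l\,du=0$ for $0\le l\le6$. Put $\Psi(u)=\psi(u)(1,u)\in\mathbb R^2$ and $\Psi_v(y)=\Psi((d_i(y)-t_v)/h)$. From the data we compute
$$\tilde\xi_v=\int\partial_t^s\Big[t\,\Psi\Big(\frac{t-t_v}h\Big)\Big]\,dY_i(t).$$
By (2.4), $\tilde\xi_v=\Lambda(\Psi_v+\Gamma_v)+\mathsf n_v$, where
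$$\Gamma_v(y)=\int t\,\Psi\Big(\frac{t-t_v}h\Big)\Gamma(t,d_i(y))\,dt.$$
The Gaussian vectors $\mathsf n_v$ have variance at most $C\varepsilon^2h^{1-2s}=Cb^2$, and each is correlated with boundedly many others. Their joint covariance matrix therefore has norm at most $Cb^2$.

If $y\in S_v$, then $t/d_i(y)\le5$ on the window, so $t\mapsto t\Gamma(t,d_i(y))$ is $C$-Lipschitz there. Since $\Psi$ has mean zero, $|\Gamma_v(y)|\le Ch^2$. If $y\notin S_v$, the same function is smooth on the window, with derivatives $O(1/h)$. For small $r=d_i(y)<t$, this follows from $\Gamma(t,r)=-r^{-1}\int_{t-r}^{t+r}H'$. The vanishing moments then give $|\Gamma_v(y)|\le Ch^6$.

Set $f_v=(\Psi_v+\Gamma_v)\mathbf 1_{S_v}$ and $\xi_v=\Lambda(f_v)+\mathsf n_v$. We have shown that
$$\operatorname{supp}f_v\subset S_v,\qquad|f_v-\Psi_v|\le Ch^2,\qquad\mathbb E|\tilde\xi_v-\xi_v|^2\le Ch^{12}.\tag{4.3}$$

#### 4.2.2. The estimator

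Fix $0<\kappa<\alpha/(8qQ)$. The levels are
$$A_j=2^jA_0,\qquad\tau_j=2^{\kappa j}\tau_0,$$
from $j=0$ up to the first $j$ with $A_j\ge\ell$. Thus $2^j\le1/h$, and $\tau_j\to0$ uniformly in $j$. Until the end of Section 4.2, the symbols $A,\tau,N,\theta,\delta,\rho$ refer to level $j$. For small $h$,
$$h^2\le\theta\le h^{2\alpha/Q},\qquad\rho\ge h^3,\qquad h^2\ell\le b\le\tau A.$$

A *tuple* $K=(v_1,\dots,v_q)$ consists of one window per sensor, such that the shells have a common point $y_K\in E$. Given vectors $(X_i,Z_i)\in\mathbb R^2$ attached to these windows, with $X_i\ne0$, put
$$u_i=Z_i/X_i,\qquad r_i=t_{v_i}+hu_i.$$
Let $\hat y$ solve the three affine equations $d_i(\hat y)^2-d_1(\hat y)^2=r_i^2-r_1^2$, $i=2,3,4$. The defect of the association is
$$\Delta=\max_i\max\left(\frac{|X_i-X_1|}{\tau A},\ \frac{|d_i(\hat y)-r_i|}\delta\right).$$
We call $K$ *active* if $A/2\le|X_1|\le2A$, $\max_i|u_i|\le1$ and $\Delta\le1$. With $\chi(u)=(1-|\log_2u|)_+$, define
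$$\Phi_K=X_1\,\chi(|X_1|/A)\,(1-\Delta)\prod_i(1-|u_i|)\;\varphi(\hat y)$$
if $K$ is active, and $\Phi_K=0$ otherwise. The estimator is
$$\hat\Lambda(\varphi)=\sum_j\sum_K\Phi_K(\tilde\xi).$$
Thus $\hat\Lambda$ is a finite combination of Dirac masses that does not depend on $\varphi$.

On the active set, $A/4\le|X_i|\le3A$ for all $i$, and $\hat y$ belongs to all the shells of $K$. This set is closed, and $\Phi_K$ vanishes on its boundary. It follows that $\Phi_K$ is odd and satisfies
$$|\Phi_K(\xi)-\Phi_K(\xi')|\le C\min\Big(A,\ \tau^{-1}\max_{v\in K}|\xi_v-\xi'_v|\Big).\tag{4.4}$$

The estimator is exact on the idealized statistics $a\Psi_v(y)$ of one atom. Indeed, every nonzero term then has $X_i=a$, $\hat y=y$ and $\Delta=0$, and the weights $(1-|u_i|)_+$ form a partition of unity. Hence, if $\min_id_i(y)\ge3h$,
$$\sum_K\Phi_K\big((a\Psi_v(y))_v\big)=a\,\chi(|a|/A)\,\varphi(y).\tag{4.5}$$

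We also need to count tuples. The ball $B(y_K,h)$ lies in the shells of $K$ thickened by $h$, and these balls have bounded overlap. There are therefore $O(h^{-3})$ tuples. By Proposition 1, the number of tuples containing $1$, $2$, $3$, or at least $4$ prescribed windows is respectively at most
$$Ch^{-2},\qquad Ch^{-1},\qquad Ch^{-1/2},\qquad C.\tag{4.6}$$
Let $z_K$ be the distance from $y_K$ to the union of the planes through three sensors, and let $\omega_K=1/\max(z_K,\sqrt h)$. For $z\ge\sqrt h$, Proposition 1(ii) shows that at most $Ch^{-2}z$ tuples through a given window have $z_K\le z$. A dyadic summation yields
$$\sum_{K\ni v}\omega_K\le Ch^{-2}\log(1/h).\tag{4.7}$$

#### 4.2.3. False associations

Define
$$\mu=\delta^{-2}\rho^{q-1}+\log(1/h)\,\big(N\rho^{q-3}+h^{-1/2}\tau^{-1}\rho^{q-3}+\theta\big).$$
By (4.2), the first term equals $2^{-\alpha(q-1)j+\kappa(2q-4)j}\le2^{-2j}$. At level $0$, the three terms in parentheses are powers of $h$ with exponents
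$$\frac{(\alpha+2)(q-5)+2\alpha+2}Q,\qquad\frac{(\alpha+2)(3q-11)-2}{2Q},\qquad\frac{2\alpha}Q.$$
Each exponent is at least $\alpha/(2Q)$. Passing to level $j$ multiplies each of these terms by at most $2^{-j}h^{-2q\kappa}$. Therefore
$$\mu\le2^{-2j}+C2^{-j}h^c\le C.\tag{4.8}$$

Let $\deg(v)$ be the number of active tuples containing $v$. For a set $\mathcal W$ of windows, let $\mathcal N(\mathcal W)$ be the number of active tuples having a window in $\mathcal W$ and a window outside $\mathcal W$.

**Proposition 2** (Number of false associations). *Fix $c_1>0$ and an integer $m$. Let $\eta'$ be a Poisson process whose intensity is at most the restriction of $\lambda$ to $\mathcal B\times\{c_1A<|a|\le\ell\}$. Evaluate activity at the vectors*
$$\zeta_v+\sum_{(y,a)\in\eta'}af_v(y),$$
*where the $\zeta_v$ are deterministic.*

*(i) If $|\mathcal W|\le m$ and $|\zeta_v|\le A/8$ for all $v\notin\mathcal W$, then $\mathbb E\,\mathcal N(\mathcal W)^2\le C\mu$.*

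*(ii) If $|\zeta_v|\le A/8$ for all $v$, then $\mathbb E\deg(v)^2\le C\theta$ for all $v$.*

*The constants may depend on $c_1$ and $m$, but not on $\zeta$.*

*Proof.* The union of $q$ shells contains a Poisson number of atoms of $\eta'$, with mean at most $C\theta\le Ch^{2\alpha/Q}$. Fix $m_0$ such that this number exceeds $m_0$ with probability at most $Ch^{10}$.

*Step 1: a small ball estimate.* Let $v\notin\mathcal W$, and add to $\zeta_v$ the contributions of the atoms in a fixed subset of $S_v$. We claim that, with probability at most $C\rho$, the result both has norm at least $A/4$ and lies in a prescribed ball of radius $C\tau A$.

If there are at most $m_0$ atoms, one of them must satisfy $|af_v(y)|\ge A/(8m_0)$. By the Mecke formula, it suffices to bound the $\lambda$-measure of such atoms for which $af_v(y)$ lies in an arbitrary ball of radius $C\tau A$.

Write $u=(d_i(y)-t_v)/h$ and $X=a\psi(u)$. By (4.3), $af_v(y)=(X,Xu)+O(\tau A)$. So $|X|\ge cA$, the value $X$ is confined to an interval of length $C\tau A$, and $u$ to an interval of length $C\tau$. For fixed $u$, assumption (A2) bounds the $\nu$-measure of the admissible amplitudes by $C|\psi(u)|^\alpha\tau N$. The admissible positions have volume at most $C\tau h$. The product is at most $C\rho$, which proves the claim.

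*Step 2: the first moment.* Fix a tuple $K$ such that $J_0=K\cap\mathcal W$ satisfies $1\le|J_0|<q$. Call an atom *shared* if it lies in at least two shells of $K$. Let $J$ consist of $J_0$ and the windows of $K$ whose shell contains a shared atom.

Condition on the shared atoms, and then on the other atoms in the shells of $J$. The vectors attached to $J$ are now fixed. The remaining $q-|J|$ vectors are independent, and Step 1 applies to each of them.

If $K$ is active, then $\hat y$ lies within $Ch$ of $y_K$, and in a fixed shell of half thickness $\delta$ for each window of $J$. The set of such points can be covered by $Cn_J$ balls of radius $\delta$, where
$$n_J=\tau^{-2}\ \ (|J|\le2),\qquad n_J=\min(\tau^{-1},\omega_K)\ \ (|J|=3),\qquad n_J=1\ \ (|J|\ge4).$$
The first bound holds because a sphere has area $O(h^2)$ inside a ball of radius $Ch$. The other two follow from Proposition 1, using $\tau^{-1}\le h^{-1/2}$ when $z_K\le\sqrt h$. Each covering ball confines each remaining vector to a ball of radius $C\tau A$. So the conditional probability that $K$ is active is at most $Cn_J\rho^{q-|J|}$.

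By Proposition 1, there is a shared atom with probability at most $CNh^2$, and there are at least two with probability at most $C(Nh^2)^2$. Some atom lies in three shells of $K$ with probability at most $CN\omega_Kh^3$. We sum over the tuples with a given $J_0$, using (4.6) and (4.7). Up to constants, the contributions are bounded as follows.

| Size of $J_0$ | Shared atoms | Contribution |
|---|---|---|
| $1$ | none | $h^{-2}\tau^{-2}\rho^{q-1}=\delta^{-2}\rho^{q-1}$ |
| $2$ | none | $h^{-1}\tau^{-2}\rho^{q-2}=N\rho^{q-3}$ |
| $3$ | none | $h^{-1/2}\tau^{-1}\rho^{q-3}$ |
| $\ge4$ | none | $\rho\le\theta$ |
| $\ge2$ | at least one | $h^{-1}Nh^2=\theta$ |
| $1$ | at least two | $h^{-2}(Nh^2)^2=\theta^2$ |
| $1$ | one, in three or more shells | $\theta\log(1/h)$ |
| $1$ | one, in two shells, $J$ of size $2$ | $N\tau^{-2}\rho^{q-2}\le N\rho^{q-3}$ |
| $1$ | one, in two shells, $J$ of size $3$ | $N\rho^{q-3}\log(1/h)$ |

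There are at most $2^m$ choices of $J_0$. Hence $\mathbb E\,\mathcal N(\mathcal W)\le C\mu$.

*Step 3: second moments.* Write $\mathbb E\,\mathcal N(\mathcal W)^2=\sum_K\mathbb E[\mathbf 1_{K\text{ active}}\,\mathcal N(\mathcal W)]$, where the sum runs over the tuples of Step 2. Condition on the atoms in the shells of $K$, which determine whether $K$ is active.

If there are at most $m_0$ such atoms, absorb their contributions into $\zeta$. Enlarge $\mathcal W$ to a set $\mathcal W'$ of bounded size by adding all windows whose shell contains one of them. Then $\mathcal N(\mathcal W)\le\mathcal N(\mathcal W')+|\mathcal W'|^q$. Step 2, applied to the remaining Poisson process, and (4.8) bound the conditional expectation of this quantity by $C$. The events with more than $m_0$ atoms contribute at most $Ch^{-6}h^{10}\le C\theta$ in total. This proves (i).

For (ii), condition on the atoms in $S_v$. If there are none, then $\deg(v)=0$. There is at least one with probability at most $C\theta$. If there are between $1$ and $m_0$, absorb them into $\zeta$ and apply (i) to the set $\mathcal W$ of windows whose shell contains one of them. Since $\deg(v)\le\mathcal N(\mathcal W)+|\mathcal W|^q$, the conditional second moment is bounded. The remaining event is negligible as before. ∎

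#### 4.2.4. Error control

**Proposition 3** (Upper bound). *Assume (A1)–(A3) with $1\le\alpha<2$, and let $E$ be compact with $\max_i\max_Ed_i<T$. Uniformly over the $1$-Lipschitz functions $\varphi$ supported in $E$,*
$$\mathbb E\big(\hat\Lambda(\varphi)-\Lambda(\varphi)\big)^2\le C\varepsilon^\beta.$$

*Proof. Reductions.* The probability that $\mathcal B$ contains an atom with $|a|>\ell$ is smaller than any power of $h$. The estimator is bounded by a power of $1/h$, and $\Lambda(\varphi)$ has a bounded fourth moment. We may therefore restrict $\nu$ to $[-\ell,\ell]$.

By (4.3) and (4.4), replacing $\tilde\xi$ with $\xi$ changes the estimator by $O(h)$ in $L^2(\mathbb P)$. This is harmless since $h\le A_0^{2-\alpha}$. Finally, set
$$\Lambda_j(\varphi)=\int a\,\chi(|a|/A_j)\,\varphi(y)\,(\eta-\lambda)(dy,da).$$
The difference $\Lambda(\varphi)-\sum_j\Lambda_j(\varphi)$ only involves amplitudes $|a|\le A_0$, so its variance is at most $CA_0^{2-\alpha}$.

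It remains to study $F=\sum_K\Phi_K(\xi)-\Lambda_j(\varphi)$ at each level. Changing the signs of all amplitudes and of $\mathsf n$ shows that $\mathbb EF=0$. We will prove that
$$\mathbb EF^2\le CNA^2(\mathfrak p+\mu),\qquad\text{where }\mathfrak p:=h(\tau A)^{-\alpha}=\Big(\frac b{\tau A}\Big)^\alpha\le1.\tag{4.9}$$

*Small atoms.* Choose $c_1<1/2$ so that $c_1\sup|f_v|\le1/16$. Consider a component of the contribution to $\xi_v$ of the atoms with $|a|\le c_1A$. Its jumps are at most $M=Cc_1A$, and its variance is at most $C(c_1)\theta M^2$. By the symmetry of $\nu$, its Laplace transform at $t>0$ is at most $\exp(C(c_1)\theta e^{tM})$. Taking $e^{tM}=1/\theta$, we see that it exceeds $u$ in absolute value with probability at most $C(c_1)\theta^{u/M}$.

The Gaussian terms have standard deviation at most $Cb\le C\tau_0A$. We can thus fix $c_1$ so small that, outside an event of probability $Ch^{10}$, these atoms and $\mathsf n$ together contribute at most $A/16$ to every $\xi_v$.

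Conditionally on these atoms and on $\mathsf n$, Proposition 2 applies. The exceptional event adds at most $Ch^4\le C\theta$ to the second moments. Let $\mathcal W_y$ be the set of windows whose shell contains $y$. We obtain:

- $\mathbb E\deg(v)^2\le C\theta$, also after adding any fixed atom with $|a|\le c_1A$;
- $\mathbb E\,\mathcal N(\mathcal W_y)^2\le C\mu$, also after adding any fixed atom at $y$.

We now bound the terms of (2.1).

*The Gaussian term.* By (4.4), it is at most
$$Cb^2\tau^{-2}\sum_v\mathbb E\deg(v)^2\le Cb^2\tau^{-2}N\le CNA^2\mathfrak p.$$

*Adding an atom $p=(y,a)$ with $|a|\le c_1A$.* This leaves $\Lambda_j(\varphi)$ unchanged. It only affects tuples that meet $\mathcal W_y$ and are active before or after the addition. Hence $\mathbb E(\nabla_pF)^2\le C\theta\min(A,|a|/\tau)^2$. The integral of this bound against $\lambda$ over $y\in\mathcal B$ is at most $C\theta A^2(\tau A)^{-\alpha}=CNA^2\mathfrak p$.

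*Adding an atom with $|a|>c_1A$.* These atoms have total intensity at most $CN$. The tuples that meet $\mathcal W_y$ without being contained in it contribute at most $CA^2\mu$ to $\mathbb E(\nabla_pF)^2$.

Boundedly many tuples are contained in $\mathcal W_y$. For these, we compare $\Phi_K(\xi)$ with $\Phi_K(0)=0$, and $\Phi_K(\xi+af(y))$ with $\Phi_K(a\Psi(y))$. By (4.3)–(4.5), their total change differs from $a\chi(|a|/A)\varphi(y)$ by at most
$$C\sum_{v\in\mathcal W_y}\min\big(A,(|\xi_v|+b)/\tau\big).$$
The shell $S_v$ contains an atom larger than $\tau A$ with probability at most $C\mathfrak p$. The other atoms have variance at most $C(\tau A)^2\mathfrak p$, and $b^2\le(\tau A)^2\mathfrak p$. So the displayed quantity has second moment at most $CA^2\mathfrak p$.

Identity (4.5) may fail, by $O(A)$, for positions within $3h$ of a sensor. These positions contribute at most $CNA^2h^3\le CNA^2\mu$. This proves (4.9).

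*Summing the levels.* We have $NA^2=2^{(2-\alpha)j}\varepsilon^\beta$ and $\mathfrak p=2^{-\alpha(1+\kappa)j}$. Since $\alpha\ge1$, inequalities (4.8) and (4.9) give
$$\mathbb EF^2\le C\varepsilon^\beta(2^{-\kappa j}+h^c).$$
There are $O(\log(1/h))$ levels, and Minkowski's inequality concludes the proof. ∎

Taking $\varphi$ proportional to $g(x-\cdot)$ proves both upper bounds of Theorem 2.

**Remark 4.2.** The reconstruction $\hat w=F_t*g*\hat\Lambda$ solves the wave equation exactly. Taking $\varphi$ proportional to $(F_t*g)(x-\cdot)$ shows that it estimates $w(x,t)$ with mean square error $O(\varepsilon^\beta)$ whenever $B(x,R+t)\subset E$.

### 4.3. The lower bound

In this subsection $0<\alpha<2$, the time $T<\infty$ is arbitrary, and $x$ is not a sensor. The symbols $A,\tau,N,\theta,\delta,\rho$ denote the critical values of (4.2). In particular, $A\delta=bh$.

#### 4.3.1. Pushing a source outwards

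Choose the origin so that $x,x_1,\dots,x_q$ are nonzero and have distinct directions $e_0,e_1,\dots,e_q$. Let $4c_0$ be the minimum of $|x_k|(1-e_i\cdot e_k)$ over $k\ge1$ and $i\ne k$. Define
$$\pi_k(y)=x_k+d_k(y)e_k.$$
Sensor $k$ cannot distinguish $\pi_k(y)$ from $y$. The point $\pi_k(y)$ lies on the ray $\mathbb R_+e_k$. If $y\in\mathbb R_+e_i$ and $k\ne i$, then $d_k(y)\ge e_i\cdot(y-x_k)$, and so
$$|\pi_k(y)|=|x_k|+d_k(y)\ge|y|+4c_0.\tag{4.10}$$
Choose $r_0>\max(0,R-c_0)$ with $g(r_0)\neq0$, and put $y^\circ=x+r_0e_0$. Fix an integer $L$ with $2c_0L\ge T+\max_k|x_k|$.

#### 4.3.2. Two configurations with nearly equal traces

We build a tree with generations $0,\dots,L$, whose shape does not depend on $\varepsilon$. Each node $u$ has a label and a random position $y_u$, and is either *heavy* or *light*. All the uniform variables below are independent, and $c_2>0$ is a small constant.

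The root is heavy and has label $0$. Its position is uniform in $B(y^\circ,c_2)$, and its amplitude is uniform in $[A,2A]$. For each node $u$ of generation less than $L$ and each sensor $k$ other than the label of $u$, we attach the following children, all with label $k$:

- $s$ light children, the $l$-th having an offset uniform in $[2lh,(2l+1)h]$;
- if $u$ is heavy, one heavy child, with offset uniform in $[0,\delta]$ and amplitude uniform in $[a_u,a_u+b]$.

Each child is placed at $x_k+(d_k(y_u)+\text{offset})\,e$, where $e$ is uniform on the cap $\{|e|=1,\ |e-e_k|\le c_2\}$.

For small $c_2$ and $h$, every position is as close as we wish to the image of $y^\circ$ under the corresponding composition of the maps $\pi_k$. By (4.10), we may thus arrange the following properties.

- At the root, $g(x-y_u)$ has a fixed sign and is bounded away from $0$.
- At generation $l\ge1$, we have $|y_u|\ge|x|+R+2c_0l$. Hence $g(x-y_u)=0$, and the nodes of generation $L$ produce no signal at any sensor during $[0,T]$.
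- If $k$ is not the label of $u$, then $d_k(y_u)\ge c$.

All positions lie in a fixed ball $\mathcal B$, and all heavy amplitudes lie in $[A,3A]$.

Give a heavy node of generation $l$ the weight $\gamma_u=(-1)^la_u$. For each pair $(u,k)$ as above, consider the measure
$$m_{u,k}=\sum_v\frac{\gamma_v}{d_k(y_v)}\,\delta_{d_k(y_v)},$$
where $v$ runs over $u$ and its children of label $k$. Generation by generation, we choose the weights of the $s$ light children so that $m_{u,k}$ annihilates the polynomials of degree less than $s$.

In the variable $(r-d_k(y_u))/h$, this is a Vandermonde system with bounded and separated nodes. If $u$ is heavy, its weight nearly cancels that of its heavy child, and the right hand side is $O(b+A\delta/h)=O(b)$. If $u$ is light, the right hand side is $O(b)$ by induction. Thus all light weights satisfy $|\gamma_v|\le C_1b$ for a deterministic constant $C_1$.

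Finally, give each light node an amplitude $a_v$ uniform in $[2C_1b,3C_1b]$. We define two ordered configurations of atoms:

- $P_1$ consists of the heavy nodes of even generation, and the light nodes with amplitudes $a_v+\gamma_v$;
- $P_2$ consists of the heavy nodes of odd generation, and the light nodes with amplitudes $a_v$.

Let $\mathbf w:[0,T]\to\mathbb R^q$ be the traces generated by $P_1$ minus those generated by $P_2$.

**Proposition 4** (Properties of the two configurations).

*(i) We have $\|\mathbf w\|_{L^2(0,T)}\le C\varepsilon$ surely, and $\mathbb E|\mathbf w(t)|\le C\varepsilon\sqrt h$ for every $t$.*

*(ii) For every nonempty set $U$ of nodes of $P_1$, or of $P_2$, the joint density of the corresponding atoms with respect to $\lambda^{\otimes U}$ is at most $C/N$.*

*Proof.* The transition density from the position of a parent to that of its child is at most $(C/z)\mathbf 1\{|d_k(y)-d_k(y')|\le Cz\}$, with $z=h$ or $z=\delta$. By Proposition 1(i) and induction, each position has a bounded marginal density.

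(i) At sensor $k$, every node either belongs to exactly one measure $m_{u,k}$, or has generation $L$ and is invisible. It suffices to bound the signal of one such measure.

Its moments vanish, so $m_{u,k}=f^{(s)}$ with $f$ supported in the interval $I=[d_k(y_u),d_k(y_u)+(2s+1)h]$. The first primitive of $m_{u,k}$ has $L^1$ norm at most $C(A\delta+bh)\le Cbh$. Hence $|f|\le Cbh^{s-1}=C\varepsilon h^{-1/2}$. By (2.2) and (2.3), the signal is
$$f(t)+(H*f)(t)-(H*f)(-t).$$
It is bounded by $C\varepsilon(h^{-1/2}\mathbf 1_I(t)+h^{1/2})$. Since $y_u$ has a bounded density, $\mathbb P(t\in I)\le Ch$. Both bounds follow.

(ii) *Heavy nodes.* Suppose first that $U$ contains only heavy nodes. Let $\lambda_0=dy\,da/A$ on $\mathcal B\times[A,3A]$. By (A2), $\lambda\ge cN\lambda_0$. With respect to a product of copies of $\lambda_0$, the joint density of all heavy nodes is at most $C\prod\Theta_{uv}$. The product runs over the edges of the tree of heavy nodes, and for an edge whose child has label $k$,
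$$\Theta_{uv}=(\tau\delta)^{-1}\,\mathbf 1\{|d_k(y_u)-d_k(y_v)|\le\delta,\ |a_u-a_v|\le b\}.$$

The edges at a given node involve distinct sensors. For $1\le l\le q$, an intersection of $l$ shells of half thickness $\delta$ around distinct sensors has volume at most $C\delta\rho^{l-1}$. This follows from Proposition 1(i), because $\rho^{q-1}=\delta^2$ and $\delta^{2/3}\le\rho\le1$. Therefore, for $l$ neighbors $u_1,\dots,u_l$ of a node $v$, with arbitrary positions and amplitudes,
$$\int\Theta_{u_1v}\cdots\Theta_{u_lv}\,\lambda_0(dy_v,da_v)\le C(\tau\delta)^{-l}\,\tau\delta\rho^{l-1}=CN^{l-1}.\tag{4.11}$$

The kernels $\Theta_{uv}$ are symmetric, so we may root the heavy tree at a node of $U$. All nodes of $U$ are then at even depth. For a node $v$ at odd depth, let $n_v$ be the number of nodes of $U$ in its subtree. Take the product of the kernels in this subtree and on the edge above $v$. We claim that its integral over the nodes of the subtree not in $U$ is at most $CN^{n_v}$, uniformly in the other variables.

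Indeed, suppose that $l$ children of $v$ belong to $U$. By induction, the subtrees of the grandchildren of $v$ contribute at most $CN^{n_v-l}$. By (4.11), each child outside $U$ integrates to at most $C$. The node $v$ then has $l+1$ remaining edges and integrates to at most $CN^l$. This proves the claim.

Applied to the children of the new root, the claim bounds the density of $U$ with respect to $\lambda_0^{\otimes U}$ by $CN^{|U|-1}$. Its density with respect to $\lambda^{\otimes U}$ is thus at most $C/N$.

*Light nodes.* Reveal the heavy nodes, then the light positions in order of generation, then the light amplitudes. Each light position has conditional density at most $C/h$. Each light amplitude has conditional density at most $C/b$ and lies in $[C_1b,4C_1b]$, where $\nu(a)\ge c/(bh)$. So any set of light atoms has a bounded conditional density with respect to the product of copies of $\lambda$. This proves (ii) whenever $U$ contains a heavy node.

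If $U$ contains none, we use the bounded marginal density of its first position in place of the bound $C/h$. The joint density is then at most $Ch\le C/N$. ∎

#### 4.3.3. Consequence for the risk

**Proposition 5** (Lower bound). *Assume (A1)–(A3) with $0<\alpha<2$. For every $T<\infty$ and every $x$ that is not a sensor, $\mathcal R_\varepsilon(x)\ge c\,\varepsilon^\beta$ for all small $\varepsilon$.*

*Proof.* Take the tree independent of $(\eta,B)$. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of
$$(\eta+P_1,\ B)\qquad\text{and}\qquad\Big(\eta+P_2,\ B+\varepsilon^{-1}\!\int_0^\cdot\mathbf w\Big).$$
These two pairs produce exactly the same observation $Y$. Their values of $V(x)$ differ by $\sum_u\gamma_ug(x-y_u)$, and only the root contributes to this sum. Let $\mathcal E=V(x)-\mathbb E[V(x)\mid Y]$, viewed as a fixed function of $(\eta,B)$. The values of $\mathcal E$ at the two pairs differ by a quantity of fixed sign and size at least $cA$.

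We now compare $\mathbb P_2$ with the law of $(\eta,B)$. Let $m$ be the number of atoms of $P_2$, and let $\varpi$ be its density with respect to $\lambda^{\otimes m}$. By the Mecke and Cameron–Martin formulas, $\mathbb P_2$ has density
$$\mathcal L_2=\sum_{\mathbf p}\varpi(\mathbf p)\ \mathbb E_{\rm tree}\left[\exp\Big(\frac1\varepsilon\int_0^T\mathbf w\cdot dB-\frac{\|\mathbf w\|^2}{2\varepsilon^2}\Big)\,\Big|\,P_2=\mathbf p\right],$$
where $\mathbf p$ runs over the ordered $m$-tuples of distinct atoms of $\eta$.

Expand $\mathcal L_2^2$ and integrate over $B$. Two traces $\mathbf w,\mathbf w'$ give the factor $\exp(\langle\mathbf w,\mathbf w'\rangle/\varepsilon^2)$, which is bounded by Proposition 4(i). We apply the Mecke formula separately to each of the boundedly many patterns of coincidence between the two $m$-tuples.

If the two tuples have no common atom, we obtain an expectation over two independent trees. By Proposition 4(i), it satisfies
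$$\mathbb E\exp\big(\langle\mathbf w,\mathbf w'\rangle/\varepsilon^2\big)\le1+\frac C{\varepsilon^2}\int_0^T\big(\mathbb E|\mathbf w(t)|\big)^2dt\le1+Ch.$$
Otherwise, a nonempty set $U$ of coordinates of the first tuple is identified with a set $U'$ of coordinates of the second. Write $\varpi_U$ and $\varpi_{U'}$ for the marginal densities. By Proposition 4(ii), this pattern contributes at most
$$C\int\varpi_U\,\varpi_{U'}\,d\lambda^{\otimes U}\le C/N.$$
Since $h\le1/N$, we get $\mathbb E(\mathcal L_2-1)^2\le C/N$. The same computation without the exponential gives $\mathbb E(\mathcal L_1-1)^2\le C/N$ for the density $\mathcal L_1$ of $\mathbb P_1$. By the Cauchy–Schwarz inequality,
$$cA\le\big|\mathbb E[(\mathcal L_1-\mathcal L_2)\,\mathcal E]\big|\le CN^{-1/2}\,\mathcal R_\varepsilon(x)^{1/2}.$$
Thus $\mathcal R_\varepsilon(x)\ge cNA^2=c\,\varepsilon^\beta$. ∎

This is the pointwise lower bound of Theorem 2. The integrated lower bound follows from Fatou's lemma applied to $\varepsilon^{-\beta}\mathcal R_\varepsilon$. The proof of Theorem 2 is complete.

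## 5. Conclusion and perspectives

For the Lévy priors studied here, the covariance kernel does not decide whether finitely many sensors determine a wave. With complete noiseless traces at four non coplanar sensors, the Gaussian part is the only obstruction. The two procedures that appear in [1], multilateration and Kriging, together give the exact posterior. Under the assumptions of Theorem 2, the cost of having only $q$ sensors is the factor $1-2\alpha/Q$ in the exponent of the risk, and no estimator can avoid it.

Several questions remain open. For $\alpha<1$ we have proved the lower bound only: interference between large atoms then matters, and a matching estimator would probably have to resolve several atoms per window. Theorem 2 covers tapered Matérn kernels. For the exact Matérn kernel, the recording time must grow as $\varepsilon\to0$, while our lower bound uses a fixed $T$. We have also assumed that $g$ and the wave speed are known, and it would be natural to estimate them jointly with $V$. Finally, the exponents are small and we have not tracked the constants, so the gain over Kriging at realistic noise levels remains to be measured numerically.
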